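# Near-Optimal Federated Ensembles from Locally Trained Discriminators: Tight Bounds on Samples and Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

FedGO weights client predictions by the odds of discriminators that the clients train separately against a common generator. If the discriminators are exact, the ensemble is as accurate as the best single model. We ask whether this guarantee can be approached from finite samples when the density ratios cannot be estimated. Suppose that each client has $n$ unlabeled points and that the clients share a random seed with $T$ possible values. For any fixed number $K\ge3$ of clients, we show that the minimax optimality gap is $\Theta(1/T+1/\log n)$. The upper bound assumes no smoothness and no correct model for the density ratios. It is attained by drawing a common discriminator capacity at random. The lower bounds hold for every architecture and training objective, even when the hypothesis class consists of two constants. In particular, the worst-case gap does not vanish without shared randomness. Both obstacles come from the odds formula: refitting the weights at the server gives a polynomial rate with no shared seed.

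## 1. Introduction

In federated ensemble distillation, a server labels its data with a weighted combination of client predictions. Jang, Park and Lee (2025) showed that the weights $\pi_kp_k(x)/\sum_i\pi_ip_i(x)$ turn the clients' best models into an *optimal model ensemble*, whose loss is at most that of the best single model. Here $p_k$ is the distribution of client $k$ and $\pi_k$ is its share of the data. Their algorithm, FedGO, obtains these weights from a generator with distribution $g$. Each client trains one discriminator against the generator before any classifier is trained, and the odds of an exact discriminator equal $p_k/g$.

Their analysis, including its generalization bound, takes the discriminators to be exact. However, the loss of a classifier can be easy to estimate while $p_k/g$ is impossible to estimate. This leads to the following question.

*Can separately trained discriminators give a near-optimal ensemble without learning the density ratios, and at what cost?*

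The difficulty is that each discriminator must be accurate on tests built from the other clients' discriminators, which it never sees. Our contributions are as follows.

- We give a local training rule whose gap is $O(1/T+1/\log n)$. The only distributional assumption is a bound on $\mathrm{KL}(p_k\|g)$. One set of discriminators serves all classifiers and all participating subsets.
- We prove that both terms are necessary. A gap of $\varepsilon$ requires $2^{\Omega(1/\varepsilon)}$ points per client and a seed with $\Omega(1/\varepsilon)$ values.
- We show that a server which refits the weights on generator samples attains a gap of $\tilde O(n^{-1/4})$. Each client still sends a single discriminator.

## 2. System Model and Related Work

**Federated ensembles.** Let $\mathcal X$ be a finite domain. None of our upper bounds depends on its size. We write $q(f)=\sum_xq(x)f(x)$ for a measure $q$.

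Client models belong to a class $\mathcal H$. The labeling function $y$ belongs to a known class $\mathcal Y$, which may be much richer than $\mathcal H$. The loss $l$ takes values in $[0,1]$ and is convex in the prediction, and $\mathcal L_q(h)=q(l(h,y))$. An *instance* consists of $y$, client distributions $p_1,\dots,p_K$, and a probability vector $\pi$. Let $p=\sum_k\pi_kp_k$, and let $h_k^*$ minimize $\mathcal L_{p_k}$ over $\mathcal H$. The *gap* of weight functions $w_k$ is

$$\Big(\mathcal L_p\Big(\sum_kw_kh_k^*\Big)-\min_{h\in\mathcal H}\mathcal L_p(h)\Big)_+ .$$

It is zero exactly when the ensemble is optimal in the sense of Jang et al. (2025, Definition 3.1).

Let $\mathcal F$ consist of the constants $0,1$ and all functions $l(h(\cdot),y(\cdot))$ with $h\in\mathcal H$ and $y\in\mathcal Y$. With independent fair signs $\sigma_i$, define

$$\mathfrak R(\mathcal G)=\max_{x_1,\dots,x_n}\mathbf E\sup_{f\in\mathcal G}\frac1n\sum_i\sigma_if(x_i),\qquad \gamma=\mathfrak R(\mathcal F)+\frac{\log(eKn)}{\sqrt n}.$$

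For example, $\gamma=\tilde O(\sqrt{d/n})$ if $\log|\mathcal F|\le d$, or if $\mathcal F$ is a binary class of VC dimension $d$.

**Discriminator rules.** A *rule* knows $g,\mathcal H,\mathcal Y$ and $l$. Client $k$ receives $n$ independent unlabeled points from $p_k$, private randomness, and a public seed drawn independently of the instance and the data. It outputs a discriminator $D_k$ with odds $\Phi_k=D_k/(1-D_k)\in(0,\infty)$. The server uses

$$w_k(x)=\frac{\pi_k\Phi_k(x)}{\sum_i\pi_i\Phi_i(x)}.\tag{1}$$

Clients may use different procedures and unlimited computation. Like exact discriminators, their outputs must serve every $\pi$. Training a fixed architecture with independent local randomness is a rule whose seed has one value.

**Distribution-weighted combinations.** The exact weights go back to Mansour et al. (2008). Table 1 lists the closest guarantees. The earlier bounds for estimated weights contain a divergence between the truth and a fitted model, which need not vanish as $n$ grows.

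*Table 1. Guarantees for distribution-weighted ensembles.*

| Work | Source of the weights | Cost of estimating them |
|---|---|---|
| Jang et al. (2025) | Exact discriminators | Not analyzed |
| Mansour et al. (2009); Hoffman et al. (2018) | Separate density estimates | Rényi divergence from the true densities |
| Cortes et al. (2021) | Domain classifier trained on pooled data | Rényi divergence from the true domain posterior |
| **Corollary 3.4** | Separate discriminators | $\Theta(1/T+1/\log n)$, with no approximation term |

**Regularity and multiaccuracy.** The property we need from the weights is a form of multiaccuracy (Trevisan et al., 2009; Hébert-Johnson et al., 2018). The idea that only a few model sizes can be bad is due to Błasiok et al. (2024). Dwork and Tankala (2025) construct predictors that fool tests more complex than themselves, using $O(1/\varepsilon^2)$ complexity levels. Our upper bound follows this strategy. For the tests arising from (1), a second-order argument reduces the number of levels to $O(1/\varepsilon)$, which is what makes the rate tight.

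**Lower-bound techniques.** Our sample lower bound builds a random function one variable at a time, a device from Razborov (1989, 1992). Our seed lower bound uses linearity testing and self-correction (Blum et al., 1993) and maximal lotteries (Fishburn, 1984). Shared randomness is also central to replicable learning (Impagliazzo et al., 2022; Chase et al., 2023). There it serves an explicit requirement that outputs coincide, whereas we require only small loss.

## 3. Proposed Method

Section 3.1 determines the best gap achievable with (1). Section 3.2 shows how the server can do better.

### 3.1 Theoretical Results

#### 3.1.1 Discriminators of Random Capacity

For a class $\mathcal U$ of logits, let $\mathrm{Mix}(\mathcal U)$ consist of the functions

$$\frac{\sum_k\pi_ke^{u_k}f_k}{\sum_k\pi_ke^{u_k}},\qquad u_k\in\mathcal U,\quad f_k\in\mathcal F,\quad \pi\text{ a probability vector}.$$

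Define increasing, symmetric, compact convex classes by

$$\mathcal U_0=\{0\},\qquad \mathcal U_{t+1}=\overline{\mathrm{conv}}\big(2\mathcal U_t\cup\pm\mathrm{Mix}(\mathcal U_t)\big).$$

Let $\hat p_k$ be the empirical distribution of client $k$. We use the discriminator objective of Nguyen et al. (2010),

$$J_k(u)=\hat p_k(u)-g(e^u-1).$$

> **Algorithm 1.** The server draws $t$ uniformly from $\{1,\dots,T\}$ and sends it with the generator. Client $k$ computes a maximizer $u_{k,t}$ of $J_k$ over $\mathcal U_t$ and returns $\Phi_k=e^{u_{k,t}}$.

**Theorem 3.1.** *Under Algorithm 1 there are random variables $\Delta_k\ge0$ such that, simultaneously for all $\pi$, all $y\in\mathcal Y$ and all $h_1,\dots,h_K\in\mathcal H$,*

$$\mathcal L_p\Big(\sum_kw_kh_k\Big)\le\sum_k\pi_k\big(\mathcal L_{p_k}(h_k)+\Delta_k\big),\qquad \mathbf E\Delta_k\le\frac{8\,\mathrm{KL}(p_k\|g)}{T}+20(14K)^{T+1}\gamma .$$

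*In particular, the gap is at most $\sum_k\pi_k\Delta_k$.*

The proof is in Appendix A. It bounds the error at level $t$ by the improvement in the training objective between levels $t-1$ and $t+1$. These improvements telescope.

#### 3.1.2 Limits of Odds Weighting

In the next two theorems, $K=3$, the class $\mathcal H$ consists of the constants $\mathbf 0$ and $\mathbf 1$, the labels are binary, and $l$ is the $\ell_1$ loss. All instances satisfy $p_k\le4g$, and $c>0$ is an absolute constant.

**Theorem 3.2.** *For every sufficiently large $n$, there are $\mathcal X,g,\mathcal Y$ with $|\mathcal Y|\le(\log n)^{O(1)}$ for which the following hold, even with an unlimited seed.*

*(a) Every rule has expected gap at least $c/\log n$ on some instance.*

*(b) Every rule whose clients run the same procedure has expected gap at least $c/\log^2n$ on some instance with uniform $\pi$.*

Appendix C proves this by finding a bounded potential that measures how much of a density has been learned. A gap of $\varepsilon$ lets the potential change by only $O(\varepsilon)$ when the density comes to depend on one more variable. After $O(\log n)$ variables, the density cannot be learned at all. Part (b) shows that a logarithmic rate persists when $\pi$ is known in advance.

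**Theorem 3.3.** *For every $n$, there are $\mathcal X,g,\mathcal Y$ with $|\mathcal Y|=O(n)$ such that every rule whose seed takes at most $T$ values has expected gap at least $c/T$ on some instance.*

The proof is in Appendix D. Without a seed, the output of an accurate rule is nearly deterministic, so it can be fed back to the rule as a new density. This corrects errors before they accumulate, and forces the rule to learn a linear space of functions that is too large for $n$ points.

**Corollary 3.4.** *Fix $K\ge3$. Consider the minimax expected gap over rules with at most $T$ seed values and instances with $p_k\le4g$. For large $n$, its worst-case value over settings with $|\mathcal H||\mathcal Y|\le n^2$ is*

$$\Theta\Big(\frac1T+\frac1{\log n}\Big).$$

*Proof.* Here $\gamma=O(n^{-1/3})$. Apply Theorem 3.1 with $\min(T,\lfloor c_K\log n\rfloor)$ levels, for a small constant $c_K>0$. For the lower bound, apply Theorems 3.2(a) and 3.3 with $\pi_k=0$ for $k>3$. ∎

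### 3.2 Proposed Algorithm: Refitting at the Server

Formula (1) uses only the values of the discriminators at the point $x$. The server can instead treat $q_k=\Phi_kg$ as a substitute for the data of client $k$. Put

$$\mathcal V=\gamma^{-1/2}\,\overline{\mathrm{conv}}(\pm\mathcal F),\qquad\mathcal W=\overline{\mathrm{conv}}(\pm\mathrm{Mix}(\mathcal V)).$$

> **Algorithm 2.** Client $k$ maximizes $J_k$ over $n\mathcal W$ and returns $\Phi_k=e^{u_k}$, where $u_k$ is the maximizer. The server uses $w^v_k=\pi_ke^{v_k}/\sum_i\pi_ie^{v_i}$, where $v\in\mathcal V^K$ maximizes $S(v)=\sum_k\pi_kq_k(\log w_k^v)$.

**Theorem 3.5.** *If $\mathrm{KL}(p_k\|g)\le\Lambda$ for all $k$, the expected gap of Algorithm 2 is $O(K\sqrt\gamma+\Lambda/n)$.*

The server step fits a domain classifier as in Cortes et al. (2021), with reweighted generator data in place of pooled data. The proof, in Appendix E, uses the standard first-order conditions for logistic regression.

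## 4. Conclusion

Locally trained discriminators can give a near-optimal ensemble without estimating any density ratio. If their odds are used directly, the worst case requires shared randomness and exponentially many samples. One further fit at the server removes both requirements. Limitations are discussed in Appendix F.

## A. Proof of Theorem 3.1

We use the contraction inequality of Maurer (2016) in the following form. If $\psi$ is $L$-Lipschitz in the Euclidean norm, then the functions $\psi(v_1,\dots,v_D)$ with $v_j\in\mathcal G_j$ form a class of complexity at most $\sqrt2L\sum_j\mathfrak R(\mathcal G_j)$.

**Lemma A.1.** *If $|u|\le b$ for all $u\in\mathcal U$, then $\mathfrak R(\mathrm{Mix}(\mathcal U))\le2K(\mathfrak R(\mathcal U)+(2b+1)\gamma)$. Moreover, $\mathfrak R(\mathcal U_t)\le(14K)^t\gamma$.*

*Proof.* Scale $\pi$ so that its largest entry is $1$, and raise every entry to at least $e^{-2b}/(Kn)$. This adds at most $e^{-b}/n$ to a denominator that is at least $e^{-b}$, so the mixture changes by at most $1/n$. The constants $\log\pi_k$ now range over a class of complexity at most $(2b+\log Kn)/\sqrt n$.

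The map $(a,f)\mapsto\sum_k\mathrm{softmax}(a)_kf_k$ is $\sqrt2$-Lipschitz on $\mathbb R^K\times[0,1]^K$. Contraction with $a_k=u_k+\log\pi_k$ gives the first claim.

Functions in $\mathcal U_t$ are bounded by $2^{t-1}$, and $\mathfrak R$ is subadditive over unions of classes containing $0$. Hence

$$\mathfrak R(\mathcal U_{t+1})\le(2+4K)\mathfrak R(\mathcal U_t)+4K(2^t+1)\gamma,$$

and the second claim follows by induction. ∎

For every level $t$, write $\Phi_{k,t}=e^{u_{k,t}}$ and $J_{k,t}=J_k(u_{k,t})$, and define

$$\rho_{k,t}(v)=\hat p_k(v)-g(\Phi_{k,t}v),\qquad a_{k,t}=\max_{v\in\mathcal U_t}|\rho_{k,t}(v)|,\qquad H_{k,t}=g\Big(\big(\sqrt{\Phi_{k,t}}-\sqrt{\Phi_{k,t-1}}\big)^2\Big).$$

**Lemma A.2.** *For $t\ge1$, we have $\frac12a_{k,t}+H_{k,t}\le J_{k,t}-J_{k,t-1}$.*

*Proof.* Fix $k$ and omit it from the notation. The functional $\rho_t$ is the derivative of $J$ at $u_t$. Optimality and symmetry give $\rho_t(u_t)=a_t$. Since $2u_{t-1}\in\mathcal U_t$, we also have $\rho_t(u_{t-1})\le a_t/2$. Now

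$$J_t-J_{t-1}=\rho_t(u_t-u_{t-1})+g\Big(\Phi_t\log\frac{\Phi_t}{\Phi_{t-1}}-\Phi_t+\Phi_{t-1}\Big).$$

The inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ finishes the proof. ∎

**Proof of the theorem.** Fix $\pi$ and $f_k=l(h_k,y)$. From here on, a symbol without the index $k$ denotes the $\pi$-average over clients. Let $F_t=\sum_k\pi_k\Phi_{k,t}f_k/\Phi_t$, which belongs to $\mathcal U_{t+1}$. By convexity of $l$, the ensemble at level $t$ has loss at most $p(F_t)$.

Since $g(\Phi_tF_t)=\sum_k\pi_kg(\Phi_{k,t}f_k)$ and $f_k\in\mathcal U_t$,

$$\hat p(F_t)-\sum_k\pi_k\hat p_k(f_k)=\rho_t(F_t)-\sum_k\pi_k\rho_{k,t}(f_k)\le\rho_t(F_t)+a_t.\tag{2}$$

The function $F_t$ need not belong to $\mathcal U_t$, so we split

$$\rho_t(F_t)=\rho_t(F_{t-1})+\rho_{t+1}(F_t-F_{t-1})+g\big((\Phi_{t+1}-\Phi_t)(F_t-F_{t-1})\big).$$

The first two terms sum to at most $a_t+2a_{t+1}$.

For the third term, fix $x$ and put $V_t=(\sqrt{\pi_k\Phi_{k,t}(x)})_k$ and $\delta_t=\|V_t-V_{t-1}\|_2$. Unit vectors $\alpha,\beta$ at angle $\theta$ satisfy

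$$\tfrac12\sum_k|\alpha_k^2-\beta_k^2|\le\tfrac12\|\alpha-\beta\|_2\|\alpha+\beta\|_2=\sin\theta.$$

Applying this to the directions of $V_t$ and $V_{t-1}$ gives $|F_t-F_{t-1}|\le\min(1,\delta_t/\|V_t\|_2)$. Also, $|\Phi_{t+1}-\Phi_t|\le2\|V_t\|_2\delta_{t+1}+\delta_{t+1}^2$. The product is at most $\delta_t^2+2\delta_{t+1}^2$, whose $g$-integral is $H_t+2H_{t+1}$.

By Lemma A.2, the right side of (2) is therefore at most $4(J_{t+1}-J_{t-1})$. Let $e_k=\max_{u\in\mathcal U_{T+1}}|\hat p_k(u)-p_k(u)|$. The claimed inequality holds with

$$\Delta_k=4(J_{k,t+1}-J_{k,t-1})+2e_k .$$

The inequality $ru-e^u\le r\log r-r$, with $r=p_k/g$, gives

$$0=J_{k,0}\le\dots\le J_{k,T+1}\le\mathrm{KL}(p_k\|g)+e_k.$$

Thus the average of $\Delta_k$ over $t$ is at most $8\,\mathrm{KL}(p_k\|g)/T+10e_k$. Symmetrization and Lemma A.1 give $\mathbf Ee_k\le2(14K)^{T+1}\gamma$. Finally, $\sum_k\pi_k\mathcal L_{p_k}(h_k^*)\le\min_h\mathcal L_p(h)$, which gives the bound on the gap. ∎

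## B. Hard Instances

Let $Q$ be the cube with coordinates $x_0,\dots,x_m\in\{\pm1\}$, and let $\nu$ be uniform on $Q$. A *half-cube* is a set $\{x_j=b\}$. The domain is the disjoint union of $Q$ and three copies $Z_1,Z_2,Z_3$ of $\mathbb Z_M$. The generator spreads mass $1/4$ uniformly over each of these four parts.

A *state* is a function $r:Q\to[\frac12,\frac32]$. Client $k$ in state $r_k$ has distribution $\frac14r_k\nu$ on $Q$, and its remaining mass is uniform on $Z_k$. Thus $p_k\le4g$ and $p_k(Z_k)\ge5/8$.

The class $\mathcal Y$ consists of the indicators of sets $B\cup I$, where $B$ is empty or a half-cube and $I$ is a nonempty cyclic interval in some $Z_k$. Hence $|\mathcal Y|=O(mM^2)$.

Suppose that a rule has expected gap at most $\Gamma$ on all instances with $p_k\le4g$, and put $\varepsilon=\Gamma+2/M$. Call $A$ *admissible* for $r$ if $A=Q$, or if $A$ is a half-cube with $\nu(r1_A)=\nu(r)/2$.

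**Lemma B.1.** *For any states and any $\pi$, let $\bar r=\sum_i\pi_ir_i$. If $A$ is admissible for $r_k$, then*

$$\big|\mathbf E\,\nu\big(1_A(\bar rw_k-\pi_kr_k)\big)\big|\le8\varepsilon .$$

*Proof.* Let $\beta_k(A)=\mathbf E\,p(w_k1_A)-\pi_kp_k(A)$. We must show that $|\beta_k(A)|\le2\varepsilon$.

Let $B$ be empty or a half-cube, and suppose that $D=p_k(Q\setminus B)-p_k(B)\ge0$. Choose a shortest interval $I\subseteq Z_k$ for which $y=1_{B\cup I}$ satisfies $p_k(y)>1/2$. Then $h_k^*=\mathbf 1$, while the other clients have minimizer $\mathbf 0$. The ensemble equals $w_k$, and its loss exceeds that of $\mathbf 0$ by $p(w_k(1-2y))$.

Average over the $M$ rotations of $I$, which do not affect $w_k$. On $Z_k$ the function $1-2y$ averages to a constant $-\theta$, where

$$D-\theta p_k(Z_k)=1-2p_k(y)\in[-2/M,0).$$

So $\theta>0$, and $Z_k$ contributes at least $-\pi_k(D+2/M)$ to the excess loss. The other sets $Z_i$ contribute nonnegative amounts. Therefore $\beta_k(Q\setminus B)-\beta_k(B)\le\varepsilon$.

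Taking $B=\emptyset$ for each $k$ and using $\sum_k\beta_k(Q)=0$ gives $|\beta_k(Q)|\le2\varepsilon$. For an admissible half-cube $A$, taking $B=A$ and $B=Q\setminus A$ gives $|\beta_k(A)-\beta_k(Q\setminus A)|\le\varepsilon$. The two bounds prove the claim. ∎

Define $d(z)=\big(\frac{z-1}{z+1}\big)^2$.

**Lemma B.2.** *Let $k\ne i$ and $\kappa\in[\frac12,\frac32]$. If $A$ is admissible for $r_i$ and $r_k=\kappa r_i$ on $A$, then $\mathbf E\,\nu\big(1_A\,d(\Phi_k/(\kappa\Phi_i))\big)=O(\varepsilon)$.*

*Proof.* Let $z=\Phi_k/(\kappa\Phi_i)$. For $\lambda\in\{1,2\}$, take $\pi$ supported on $\{k,i\}$ with $\kappa\pi_k=\lambda\pi_i$. Then $\pi_i\ge1/5$, and on $A$,

$$\pi_ir_i-\bar rw_i=\lambda\pi_ir_i\,\frac{z-1}{1+\lambda z}.$$

Apply Lemma B.1 for both values of $\lambda$, and use $r_i\ge\frac12$ together with

$$\frac{2(z-1)}{1+z}-\frac{3(z-1)}{1+2z}=\frac{(z-1)^2}{(1+z)(1+2z)}\ge\frac{d(z)}2.\qquad∎$$

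## C. Proof of Theorem 3.2

Take $m=\lceil3\log_2n\rceil$ and $M=m^3$. For $0\le j\le m$, let $\xi_j$ be a uniformly random $\pm1$-valued function of $x_1,\dots,x_j$, and let

$$r^{(j)}=1+\tfrac12x_0\xi_j.$$

Give this state to client 1 if $j$ is even and to client 2 if $j$ is odd. Call the resulting distribution $P_j$. Client 3 always has the constant state $1$.

We use two properties of this construction.

**Coupling.** Let $A=\{x_j=b\}$ with $j\ge1$. Fixing the last argument of $\xi_j$ to $b$ gives a function with the law of $\xi_{j-1}$. Under this coupling $r^{(j)}=r^{(j-1)}$ on $A$, and $A$ is admissible for all three states.

**Indistinguishability.** Draw $x\sim\nu$ and at most $2n$ points from $P_m$. Except with probability $O(n^22^{-m})=O(1/n)$, the points that lie in $Q$, including $x$, have distinct values of $(x_1,\dots,x_m)$. The values of $\xi_m$ there are then independent fair signs. Up to total variation $O(1/n)$, the sample therefore comes from the state $1$, and $r^{(m)}(x)$ is uniform on $\{\frac12,\frac32\}$, independently of $x$ and the sample.

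**Proof of (a).** With $(c_1,c_2,c_3)=(1,-2,1)$, define

$$\Psi(r,z)=\sum_{\lambda=1}^3c_\lambda(1+\lambda r)\log(1+\lambda z),\qquad\psi(r)=\Psi(r,r).$$

Since $\sum c_\lambda=\sum\lambda c_\lambda=0$, the function $\Psi$ is bounded on $[\frac12,\frac32]\times(0,\infty)$ and satisfies $\Psi_z(r,r)=0$. The functions $z\Psi_z$ and $z^2\Psi_{zz}$ are also bounded. With $\bar z=(z+z')/2$, it follows that

$$\Psi(r,z)=\psi(r)+O(d(z/r)),\tag{3}$$

$$\Psi(r,z')-\Psi(r,z)=\Psi_z(r,\bar z)(z'-z)+O(d(z'/z)).\tag{4}$$

Indeed, Taylor's theorem applies when the argument of $d$ lies in $[\frac12,2]$. Otherwise $d\ge1/9$ and every term is bounded.

Moreover, $\psi''(r)=2/((1+r)(1+2r)(1+3r))>0$. Hence

$$c_0=\tfrac12\big(\psi(\tfrac12)+\psi(\tfrac32)\big)-\psi(1)>0 .$$

Let $z_j$ be the odds trained on $P_j$ divided by $\Phi_3$, where all runs use the same seed. Define the potential $V_j=\mathbf E\,\nu(\Psi(r^{(j)},z_j))$.

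*Level $0$.* Lemma B.2 on the two half-cubes $\{x_0=\pm1\}$, together with (3), gives $V_0=\psi(1)+c_0+O(\varepsilon)$.

*Level $m$.* Since $\Psi$ is bounded and affine in $r$, indistinguishability gives $V_m=\mathbf E\,\nu(\Psi(1,z))+O(1/n)$. Here $z$ is the ratio of the odds of two clients in state $1$. By Lemma B.2 and (3), $V_m=\psi(1)+O(\varepsilon+1/n)$.

*One step.* Use the coupling on $A=\{x_j=b\}$. Let $r$ be the common state on $A$, and let $\bar z=(z_{j-1}+z_j)/2$. Apply Lemma B.1 to clients 1 and 2 with $\pi\propto(\lambda/2,\lambda/2,1)$, and subtract. For $\lambda=1,2,3$ this gives

$$\mathbf E\,\nu\Big(1_A(1+\lambda r)\frac{\lambda(z_j-z_{j-1})}{1+\lambda\bar z}\Big)=O(\varepsilon).$$

Summing with coefficients $c_\lambda$ bounds the linear term of (4), and Lemma B.2 with $\kappa=1$ bounds the remainder. Thus

$$\mathbf E\,\nu\big(1_A\Psi(r^{(j)},z_j)\big)-\mathbf E\,\nu\big(1_A\Psi(r^{(j-1)},z_{j-1})\big)=O(\varepsilon).$$

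Neither expectation depends on the coupling. Summing over $b=\pm1$ gives $V_j-V_{j-1}=O(\varepsilon)$.

Altogether, $c_0=O(m\varepsilon+1/n)$. Since $\varepsilon=\Gamma+2/m^3$, we obtain $\Gamma=\Omega(1/m)$. ∎

**Proof of (b).** Now $\pi$ is uniform, and $\Gamma$ bounds the expected gap only on such instances. The proof of Lemma B.1 keeps $\pi$ fixed. It uses only that the weights form a probability vector and do not depend on $y$. It therefore also applies when clients 1 and 2 have the same distribution, after merging them into one client.

Let $S_j(\tau)$ be the conditional expectation of $e^{-\tau z_j}$ given the seed, the states and $\Phi_3$. If the first two clients have distributions $P_i$ and $P_j$, the conditional mean of $w_3$ is

$$\int_0^\infty e^{-\tau}S_i(\tau)S_j(\tau)\,d\tau.$$

Use the coupling on $A=\{x_j=b\}$, and apply Lemma B.1 to client 3 for the pairs $(P_j,P_j)$, $(P_j,P_{j-1})$ and $(P_{j-1},P_{j-1})$. The function $\bar r\ge2/3$ is the same on $A$ in all three cases. Combining them with coefficients $1,-2,1$ gives

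$$\mathbf E\,\nu\Big(1_A\int_0^\infty e^{-\tau}(S_j-S_{j-1})^2d\tau\Big)=O(\varepsilon).$$

Let $W_j=\mathbf E\,\nu((r^{(j)}-1)w_3)$ for the pair $(P_j,P_j)$. By Cauchy–Schwarz, $W_j-W_{j-1}=O(\sqrt\varepsilon)$. Lemma B.1 on $\{x_0=\pm1\}$ gives $W_0=\frac14(\frac14-\frac12)+O(\varepsilon)$, and indistinguishability gives $W_m=O(1/n)$. Hence $\varepsilon=\Omega(1/m^2)$, and so $\Gamma=\Omega(1/m^2)$. ∎

## D. Proof of Theorem 3.3

Some seed value has probability at least $1/T$, and the gap is nonnegative. It therefore suffices to prove a constant lower bound for rules with no seed.

Take $m+1=100(n+10)$. We show that $\varepsilon\ge\varepsilon_0$ for an absolute constant $\varepsilon_0>0$. Choosing $M=\lceil4/\varepsilon_0\rceil$ then proves the theorem. In this appendix, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly over $n$, $M$, the rule and the states.

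Client 3 has state $1$. A Boolean function $\xi:Q\to\{0,1\}$ represents the state $\frac12+\xi$. For client $k\in\{1,2\}$ in this state, let $\zeta_k^\xi$ be $\Phi_k/\Phi_3-\frac12$, clipped to $[0,1]$. Write

$$\|f\|=\mathbf E\,\nu(|f|),\qquad \mathrm{err}(\xi)=\|\zeta_1^\xi-\xi\| .$$

By Lemma B.2, the indicator of a half-cube has $\mathrm{err}=o(1)$.

**Lemma D.1.** *Fix a continuous $\phi:[0,1]^2\to\mathbb R$. For Boolean $\xi_1,\xi_2$, write $\zeta_k=\zeta_k^{\xi_k}$. Then $\mathbf E\,\nu\big((\xi_k-\zeta_k)\phi(\zeta_1,\zeta_2)\big)=o(1)$ for $k=1,2$.*

*Proof.* Suppose that the claim fails along a sequence with $\varepsilon\to0$. At a random point $x\sim\nu$, let $r=(r_1,r_2,1)$ and $s=(\Phi_1,\Phi_2,\Phi_3)/\sum_i\Phi_i$. The pair $(r,s)$ lies in a fixed compact set, so we may assume that its law converges weakly.

By Lemma B.1 with $A=Q$, the limiting law satisfies

$$\Theta_k(\pi):=\mathbf E\,\frac{\langle\pi,r\rangle s_k}{\langle\pi,s\rangle}=\mathbf Er_k\qquad\text{for all }\pi\in(0,\infty)^3\text{ and all }k.$$

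Consequently,

$$0=\partial_3\Theta_k-\partial_k\Theta_3=\mathbf E\,\frac{s_k-r_ks_3}{\langle\pi,s\rangle}.$$

Differentiating repeatedly at $\pi=(1,1,1)$ shows that $s_k-r_ks_3$ is orthogonal to every polynomial in $s$. Thus $s_k=s_3\mathbf E[r_k\mid s]$. In the limit we therefore have $s_3\ge1/4$ and $\zeta_k=\mathbf E[\xi_k\mid s]$.

The integrand in the lemma is bounded and is continuous wherever $s_3>0$. Its expectation thus converges to zero, a contradiction. ∎

**Lemma D.2.** *For Boolean functions $\xi,\chi$:*

1. $\mathrm{err}(\xi)\le\mathrm{err}(\chi)+2\nu(\xi\ne\chi)+o(1)$.
2. $\mathrm{err}(1-\xi)\le\mathrm{err}(\xi)+o(1)$ *and* $\mathrm{err}(\xi\wedge\chi)\le\mathrm{err}(\xi)+\mathrm{err}(\chi)+o(1)$.
3. *There is a Boolean $\xi'$ with $\mathrm{err}(\xi')=o(1)$ and $\nu(\xi'\ne\xi)\le3\,\mathrm{err}(\xi)+o(1)$.*

*Proof.* Apply Lemma D.1 with $\phi=\min(1,N(\zeta_1-\zeta_2)_+)$, and let $N\to\infty$ slowly as $\varepsilon\to0$. This gives

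$$\|(\zeta_1-\zeta_2)_+\|\le\nu((\xi_1-\xi_2)_+)+o(1),\tag{5}$$

and the same holds with the indices exchanged. In particular, defining $\mathrm{err}$ through client 2 changes it by $o(1)$. Part 1 follows from the triangle inequality.

For negation, take $\xi_2=1-\xi_1$ and $\phi=\zeta_1+\zeta_2-1$. Summing Lemma D.1 over $k$ gives $\|\phi^2\|=o(1)$, which proves the claim.

For conjunction, Lemma D.1 with $\phi=1$ shows that $\mathrm{err}(\xi)=2\|(\zeta_k^\xi-\xi)_+\|+o(1)$ for every $\xi$. Put $\zeta=\zeta_1^{\xi\wedge\chi}$. Then

$$(\zeta-\xi\wedge\chi)_+\le(\zeta-\xi)_++(\zeta-\chi)_+ .$$

By (5), $\|(\zeta-\xi)_+\|\le\|(\zeta_2^\xi-\xi)_+\|+o(1)$, and likewise for $\chi$. This proves part 2.

Part 3 uses the absence of a seed. By Lemma B.2, two independent runs of one client both have odds close to those of another client in the same state. The logarithm of their ratio thus tends to zero in probability at a random $x\sim\nu$. Applying this to clients 2 and 3 shows that two independent copies of $\zeta_2^\xi$ are at distance $o(1)$. Hence $\|\zeta_2^\xi-\bar\zeta\|=o(1)$ for the deterministic function $\bar\zeta=\mathbf E\zeta_2^\xi$.

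Split $[\frac13,\frac23)$ into $N$ equal half-open intervals. One of them, $I$, satisfies $\nu(\bar\zeta\in I)\le1/N$. Put $\xi'=1\{\bar\zeta\ge\min I\}$. Then

$$\nu(\xi'\ne\xi)\le3\nu(|\bar\zeta-\xi|)\le3\,\mathrm{err}(\xi)+o(1).$$

Let $\phi$ be $0$ below $I$, linear on $I$, and $1$ above $I$. For fixed $N$ we have $\|\xi'-\phi(\zeta_2^\xi)\|\le1/N+o(1)$. Lemma D.1 with $(\xi_1,\xi_2)=(\xi',\xi)$ and test $2\phi(\zeta_2)-1$ gives

$$\mathrm{err}(\xi')=\mathbf E\,\nu\big((\xi'-\zeta_1^{\xi'})(2\xi'-1)\big)\le2/N+o(1).$$

Let $N\to\infty$ slowly. ∎

We next apply this correction to a whole linear space. For a subspace $G\subseteq\mathbb F_2^Q$, let $\mathrm{err}(G)=\max_{\xi\in G}\mathrm{err}(\xi)$.

We use the linearity test of Blum et al. (1993), as analyzed by Bellare et al. (1996). If $f:G\to\mathbb F_2$ violates $f(\xi)+f(\chi)=f(\xi+\chi)$ for a fraction $b$ of all pairs, then $f$ differs from some linear functional on at most a fraction $b$ of $G$.

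**Lemma D.3.** *For every subspace $G$ there is a linear map $\xi\mapsto\xi^*$ from $G$ to $\mathbb F_2^Q$ whose image has $\mathrm{err}=o(1)$. Outside a set of points $x$ of measure at most $90\,\mathrm{err}(G)+o(1)$, it satisfies $\xi^*(x)=\xi(x)$ for all $\xi\in G$.*

*Proof.* For each $\xi\in G$, take $\xi'$ from Lemma D.2(3). Let $b(x)$ be the fraction of pairs on which $\xi\mapsto\xi'(x)$ violates linearity. Let $\lambda_x$ be a linear functional within distance $b(x)$ of this map.

Split $[0.1,0.2)$ into $N$ equal intervals, and choose one, $I$, with $\nu(b\in I)\le1/N$. Let $\beta$ be its midpoint, and define

$$\xi^*(x)=\lambda_x(\xi)\,1\{b(x)\le\beta\}.$$

This is linear in $\xi$.

By Markov's inequality, outside a set of measure $90\,\mathrm{err}(G)+o(1)$, we have $\xi'(x)\ne\xi(x)$ for at most a fraction $1/30$ of $G$. At such a point $b(x)\le0.1$. The linear functionals $\lambda_x$ and $\xi\mapsto\xi(x)$ then differ on less than half of $G$, so they are equal.

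It remains to bound $\mathrm{err}(\xi^*)$. Consider the following procedure at $x$.

- Test linearity on $q$ random pairs. If the fraction of violations exceeds $\beta$, output $0$.
- Otherwise, output the majority of $\chi'(x)+(\xi+\chi)'(x)$ over $q$ random $\chi\in G$.

When $b(x)\le0.2$, each vote equals $\lambda_x(\xi)$ with probability at least $0.6$. So, for some $q$ depending only on $N$, the output is $\xi^*(x)$ with probability at least $1-1/N$ whenever $b(x)\notin I$.

Use the same random choices at every $x$, and fix the best ones. Then $\xi^*$ is within distance $2/N$ of a Boolean combination of $5q$ functions, each with $\mathrm{err}=o(1)$. Parts 1 and 2 of Lemma D.2 give $\mathrm{err}(\xi^*)\le4/N+o(1)$. Let $N\to\infty$ slowly. ∎

The *cell* $C_G(x)$ is the set of points $x'$ with $\xi(x')=\xi(x)$ for all $\xi\in G$. Call a cell *small* if its measure is less than $2^{-(n+10)}$.

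**Lemma D.4.** *The small cells of $G$ have total measure at most $2\,\mathrm{err}(G)+2^{-10}$.*

*Proof.* Draw $\xi$ uniformly from $G$. A point from client 1 can be generated as follows. Draw $x\sim\nu$, keep it with probability $(\frac12+\xi(x))/4$, and otherwise output a uniform point of $Z_1$. Thus $\zeta_1^\xi$ depends on $\xi$ only through its values at $n$ points chosen independently of $\xi$.

These $n$ evaluations span at most $2^n$ functionals on $G$. The small cells corresponding to those functionals have total measure at most $2^{-10}$. At every point $x$ of any other small cell, $\xi(x)$ is a fair bit independent of $\zeta_1^\xi$, so the expected error is $1/2$. ∎

**Proof of the theorem.** Suppose that $\varepsilon$ is sufficiently small, and let $\eta=10^{-5}$. Let $\mathcal G$ be the finite family of subspaces with $\mathrm{err}(G)\le\eta$. It contains $\{0\}$, by Lemma D.1 with $\phi=1$.

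Consider the symmetric zero-sum game on $\mathcal G$ with payoff

$$U(G,G')=\nu\big(|C_G(x)|<|C_{G'}(x)|\big)-\nu\big(|C_G(x)|>|C_{G'}(x)|\big).$$

By the minimax theorem, some distribution $\mu$ on $\mathcal G$ satisfies $\mathbf E_{G'\sim\mu}U(G,G')\le0$ for every $G\in\mathcal G$. We construct a strategy that beats $\mu$.

Draw $G_1,G_2,G_3\sim\mu$, a uniform coordinate $j$, and a point $x\sim\nu$, all independently. Let $G^+$ be the span of $G_1$, $G_2$ and the indicator of $\{x_j=1\}$. Lemma D.2(2) gives $\mathrm{err}(\xi+\chi)\le2\,\mathrm{err}(\xi)+2\,\mathrm{err}(\chi)+o(1)$, so $\mathrm{err}(G^+)\le8\eta+o(1)$.

Let $G^*$ be the image of $G^+$ under Lemma D.3. Then $G^*\in\mathcal G$, and the exceptional set $E$ has measure at most $720\eta+o(1)$. Let $C$ be the smaller of $C_{G_1}(x)$ and $C_{G_2}(x)$. We consider three events.

1. **$|C|\le|C_{G_3}(x)|$.** By symmetry, this has probability at least $2/3$.

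2. **$|C_{G^+}(x)|\le\frac34|C|$.** By Lemma D.4, $C$ is small with probability at most $2(2\eta+2^{-10})$. Otherwise, a uniform point of $C$ has entropy at least $0.99(m+1)$ bits. A coordinate that takes one value on more than $3/4$ of $C$ has entropy below $0.82$. By subadditivity of entropy, such coordinates form a fraction at most $0.01/0.18$. So this event fails with probability less than $0.06$.

3. **$|C_{G^*}(x)|<\frac43|C_{G^+}(x)|$.** For $x\notin E$, the cell $C_{G^*}(x)$ is contained in $C_{G^+}(x)\cup E$. Each point of $E$ is added to at most one cell. The cells that gain at least a third of their size therefore have total measure at most $3\nu(E)$. So this event fails with probability at most $4\nu(E)<0.03$.

All three events hold with probability at least $2/3-0.09>1/2$. In that case $|C_{G^*}(x)|<|C_{G_3}(x)|$. Hence $\mathbf E\,U(G^*,G_3)>0$. Since $G^*$ is independent of $G_3$, this contradicts the choice of $\mu$. ∎

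## E. Proof of Theorem 3.5

The gap is at most $1$, so we may assume that $K\sqrt\gamma+\Lambda/n\le1$. Let $e_k=\max_{f\in\mathcal W}|\hat p_k(f)-p_k(f)|$. Symmetrization and Lemma A.1 give $\mathbf Ee_k=O(K\sqrt\gamma)$.

Optimality of $u_k$ and concavity of $J_k$ give

$$n\max_{f\in\mathcal W}|\hat p_k(f)-q_k(f)|=(\hat p_k-q_k)(u_k)\le J_k(u_k)-J_k(0)\le\Lambda+ne_k .$$

Thus $p_k$ and $q_k$ differ by at most $\epsilon_k=\Lambda/n+2e_k$ on $\mathcal W$.

Let $q=\sum_k\pi_kq_k$ and $f_k=l(h_k^*,y)$. The derivative of $S$ at its maximizer $v$ is

$$S'[v']=\sum_k\big(\pi_kq_k(v_k')-q(w_k^vv_k')\big).$$

Since $-\gamma^{-1/2}f\in\mathcal V^K$, and $S$ is concave and nonpositive,

$$S'[-\gamma^{-1/2}f]\le S'[v]\le S(v)-S(0)\le-S(0)\le\sum_k\pi_k(1+\epsilon_k)\log\frac1{\pi_k}.$$

The functions $f_k$ and $\sum_kw_k^vf_k$ belong to $\mathcal W$. Replacing each $q_k$ by $p_k$ therefore gives

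$$p\Big(\sum_kw_k^vf_k\Big)-\sum_k\pi_kp_k(f_k)\le\sqrt\gamma\sum_k\pi_k(1+\epsilon_k)\log\frac1{\pi_k}+2\sum_k\pi_k\epsilon_k .$$

As in Appendix A, the right side bounds the gap. Its expectation is $O(K\sqrt\gamma+\Lambda/n)$. ∎

## F. Limitation

The lower bounds are worst-case statements, and their label classes grow with $n$. They apply to discriminators trained without labels, as in FedGO. Theorems 3.2(a) and 3.3 require the same discriminators to serve all mixture weights. For known uniform weights we prove only Theorem 3.2(b).

We do not determine the rate for two clients, or the optimal dependence on $K$ and $\mathrm{KL}(p_k\|g)$. The algorithms assume exact optimization and exact expectations under the generator, and we make no claim about their running time or empirical performance. Our guarantees concern the ensemble. The distillation step adds the terms analyzed by Jang et al. (2025, Theorem 3.2).
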